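\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\PKr}{\mathrm{PK}^{(r)}}
\newcommand{\KK}{\overline{\nabla}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Diffusions with a Coalescent Dual and the\\ Generalised Poisson-Kingman Class}
\author{Claude}
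\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Griffiths, Maller \& Shemehsavar (2024) attach a backwards death process to each generalised Poisson-Kingman law $\PKr(\rho)$, modelled on the dual of the Poisson-Dirichlet diffusion. We determine how far this kind of duality extends. Call a diffusion on the closed infinite simplex \emph{sample-closed} if, for every $n$, the law of a sample of size $n$ at time $t$ is a linear function of the law of a sample of size $n$ at time $0$. This is necessary for the sampling probabilities to have a dual whose size never increases. We show that the sample-closed diffusions form exactly a four-parameter cone. Besides the time scale and Petrov's two parameters, there is a logarithmic interaction of strength $\kappa$ between the frequencies. It yields a three-parameter extension of the Ewens-Pitman sampling formula, which has such a dual precisely when $\kappa\ge0$. In the other direction, a $\PKr(\rho)$ law is stationary for a non-constant sample-closed diffusion only if it is a two-parameter Poisson-Dirichlet law. Processes with jumps, and duals which branch, are not covered.

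\medskip\noindent{\small{\bf Keywords:} Poisson-Kingman distribution; negative binomial process; coalescent; duality; polynomial diffusion.}
\end{abstract}

\section{Introduction}

\cite{GMS} derived posterior distributions and an urn scheme for the class $\PKr(\rho)$ of random discrete distributions obtained by normalising a negative binomial process. In their Section 5 they run the urn backwards. A configuration $\bfn=(n_1,\dots,n_k)$ of $n$ genes loses a gene of type $i$ at rate $\varphi(\bfn)n_i/n$, where the total rate $\varphi(\bfn)$ is left free. For the Poisson-Dirichlet laws, a suitable $\varphi$ makes this death process dual to the diffusions of \cite{EK} and \cite{P09}; see \cite{GRSZ}. The coalescent structure of the other members of the class was left open.

Rigidity results are known when the backwards chain removes one individual at a time. \cite{P13} classified the $\mathfrak{sl}(2)$ structures on the Kingman graph and recovered the Ewens-Pitman formula. \cite{ZZ} showed that a prescribed deletion recursion, with prescribed quadratic rates, characterises the $z$-measures on the Jack graph. These results say nothing about duals which remove several genes at once or rearrange them among types. Classifications of polynomial diffusions, which allow such duals, are known for \emph{labelled} types (\cite{FL}, \cite{CLS}). They do not apply to ranked frequencies, where a drift may be singular at ties and still preserve symmetric polynomials.

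In the present paper we allow every dual for the sampling probabilities whose size does not increase, and prove three results.
\begin{itemize}
\item Theorem \ref{class} lists all sample-closed diffusions, a class which includes every diffusion with such a dual. The list is strictly larger than Petrov's family.
\item Theorem \ref{family} describes the stationary laws in the interior of the list, and their duals. They form a three-parameter extension of $\PD(\alpha,\theta)$ which, to our knowledge, is new.
\item Theorem \ref{nogo} shows that the only $\PKr(\rho)$ laws which are stationary for a non-constant diffusion in the list are Poisson-Dirichlet. So, in this sense, the duality extends to no other member of the class, however the rates or the backwards moves are chosen.
\end{itemize}
The proofs are in the Appendix.

\subsection{The setup}\label{setup}

Let $\KK=\{x_1\ge x_2\ge\cdots\ge0:\sum_ix_i\le1\}$, which is compact in the product topology. Let $\nabla^\circ$ be the subset where all $x_i>0$ and $\sum_ix_i=1$. Let $\Delta_N$ be the subset where $x_1+\dots+x_N=1$; the union of the $\Delta_N$ is dense. Put
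\[
\nu_x=\sum_ix_i\delta_{x_i}+\Big(1-\sum_ix_i\Big)\delta_0,\qquad q_m(x)=\int t^{m-1}\nu_x(\rmd t).
\]
Thus $q_1=1$, and $q_m=\sum_ix_i^m$ for $m\ge2$.

Let $\Lambda_n$ be the space of real homogeneous symmetric functions of degree $n$, and $\Lambda=\bigoplus_n\Lambda_n$. Replacing the $m$th power sum by $q_m$ maps $\Lambda_n$ bijectively onto a space $\cA_n\subset C(\KK)$. We have $\cA_n\subset\cA_{n+1}$, and the algebra $\cA=\bigcup_n\cA_n=\mathbb R[q_2,q_3,\dots]$ is dense in $C(\KK)$; see \cite{P09}.

For an integer partition $\bfn=(n_1,\dots,n_k)$ of $n=|\bfn|$, let $P_\bfn\in\cA_n$ be the image of $\sum x_{i_1}^{n_1}\cdots x_{i_k}^{n_k}$, summed over distinct indices. This is the probability that a sample of size $n$ from $x$ shows a given set partition with block sizes $\bfn$. The $P_\bfn$ with $|\bfn|=n$ form a basis of $\cA_n$. With $\bfe_i$ the $i$th unit vector,
\begin{equation}\label{sum}
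P_\bfn=P_{(\bfn,1)}+\sum_{i=1}^kP_{\bfn+\bfe_i}.
\end{equation}
The exchangeable partition probability function (EPPF) of a law $\mu$ on $\KK$ is $p(\bfn)=\EE_\mu P_\bfn$. We write $\sigma_k$ for the $k$th elementary symmetric function, and $S_k=P_{(1^k)}=k!\,\sigma_k$.

By a \emph{diffusion} we mean a time-homogeneous Markov process $(X_t)$ on $\KK$ with continuous paths from every starting point. Its semigroup is denoted by $(T_t)$.

\begin{definition}
A diffusion is \emph{sample-closed} if $T_t\cA_n\subset\cA_n$ for all $n$ and $t$. It has a \emph{coalescent dual} if there are weights $h(\bfn)>0$ and a Markov chain $(\bfN_t)$ on integer partitions, with $|\bfN_t|$ non-increasing, such that for all $x$, $\bfn$ and $t$,
\begin{equation}\label{dual}
\EE_x\,\frac{P_\bfn(X_t)}{h(\bfn)}=\EE_\bfn\,\frac{P_{\bfN_t}(x)}{h(\bfN_t)} .
\end{equation}
\end{definition}

A diffusion with a coalescent dual is clearly sample-closed. If $h$ is the EPPF of a law $\mu$, then integrating \eqref{dual} shows that $\mu$ is stationary.

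\subsection{Distributions on the infinite simplex: $\PKr(\rho)$}

Let $r>0$, and let $\rho\ge0$ satisfy $\int_0^\infty\rho(s)\,\rmd s=\infty$ and $\int_0^\infty(1\wedge s)\rho(s)\,\rmd s<\infty$. Given a Gamma$(r,1)$ variable $\Gamma_r$, let $J_1>J_2>\cdots$ be the points of a Poisson process with intensity $\Gamma_r\rho$, and let $T=\sum_iJ_i$. Then $\PKr(\rho)$ is the law of $(J_i/T)_{i\ge1}\in\nabla^\circ$. Its EPPF is \citep[Section 2]{GMS}
\begin{equation}\label{eppf}
p(\bfn)=\frac{r^{[k]}}{\Gamma(n)}\int_0^\infty\frac{v^{n-1}}{\psi(v)^{r+k}}\prod_{i=1}^k|\psi^{(n_i)}(v)|\,\rmd v,
\qquad \psi(v)=1+\int_0^\infty(1-e^{-vs})\rho(s)\,\rmd s,
\end{equation}
where $r^{[k]}=\Gamma(r+k)/\Gamma(r)$.

The class contains $\PD(\alpha,\theta)$ for $0<\alpha<1$ and $\theta\ge0$ (\cite{PY}). The main example in \cite{GMS} is $\PD_\beta^{(r)}$, $0<\beta<1$, for which $\rho(s)=\beta s^{-\beta-1}\mathbf 1_{\{s\le1\}}$.

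\section{Sample-Closed Diffusions}

For real $c,\alpha,\theta,\kappa$ consider the formal operator
\[
L=\frac c2\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_i\partial_j-\frac12\sum_i(\theta x_i+\alpha)\partial_i+\kappa\sum_{i\ne j}\frac{x_ix_j}{x_i-x_j}\,\partial_i .
\]
Precisely, $L$ is the linear operator on $\cA$ defined by $L1=0$ and
\begin{align}
Lq_m&=\frac m2\Big\{\big(c(m-1)-\alpha\big)q_{m-1}-\big(c(m-1)+\theta\big)q_m+\kappa\sum_{a=1}^{m-1}(q_aq_{m-a}-q_m)\Big\},\quad m\ge2,\label{Lq}\\
L(fg)&=fLg+gLf+c\langle f,g\rangle .\label{prod}
\end{align}
Here $\langle\cdot,\cdot\rangle$ is a derivation in each argument, and $\langle q_a,q_b\rangle=ab(q_{a+b-1}-q_aq_b)$. The operator $L$ is linear in the parameters and preserves each $\cA_n$. Throughout we write
\[
\gamma=c+\kappa .
\]
\cite{P09} proved that when $c=1$, $\kappa=0$, $0\le\alpha<1$ and $\theta>-\alpha$, the closure of $L$ generates a Feller diffusion, which is reversible with unique stationary law $\PD(\alpha,\theta)$.

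\begin{theorem}\label{class}
The generator of every sample-closed diffusion is given on $\cA$ by \eqref{Lq} and \eqref{prod}, for unique parameters satisfying
\begin{equation}\label{cone}
0\le\alpha\le\min(c,\,c+\kappa),\qquad\theta\ge-\alpha .
\end{equation}
Conversely, each choice of parameters in \eqref{cone} defines a unique sample-closed diffusion, and it is Feller.
\end{theorem}

The theorem assumes no reversibility, no stationary law and no particular form for the noise. The next proposition gives the action of $L$ on sampling probabilities. For $\bfn$ with $k$ parts put $n_{k+1}=0$. For $i<j\le k+1$ and an integer $u$ strictly between $n_i$ and $n_j$, let $\bfn^{ij,u}$ be obtained by replacing the pair $(n_i,n_j)$ with $(u,n_i+n_j-u)$.

\begin{proposition}\label{action}
For $n=|\bfn|\ge2$, put $\omega(\bfn)=\frac n2\big(c(n-1)+\theta\big)+\kappa\sum_{i<j\le k}\min(n_i,n_j)$. Then
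\begin{align}
LP_\bfn={}&-\omega(\bfn)P_\bfn+\frac12\sum_{i:\,n_i>1}n_i\big(c(n_i-1)-\alpha\big)P_{\bfn-\bfe_i}+\frac{\theta+(k-1)\alpha}2\sum_{i:\,n_i=1}P_{\bfn-\bfe_i}\nonumber\\
&+\frac\kappa2\sum_{i<j\le k+1}|n_i-n_j|\sum_uP_{\bfn^{ij,u}} .\label{LP}
\end{align}
In particular, for $k\ge2$,
\begin{equation}\label{LS}
LS_k=\frac k2\Big\{\big(\theta+\alpha(k-1)\big)S_{k-1}-\big(\theta+\gamma(k-1)\big)S_k\Big\}.
\end{equation}
\end{proposition}

\begin{remark}
The interaction $x_ix_j/(x_i-x_j)$ is known from random matrix theory. There it is combined with geometric Brownian noise and the total mass is not fixed (\cite{AM}, \cite{AL}). Acting alone, it multiplies $\sigma_k$ by $e^{-\kappa tk(k-1)/2}$, which for $\kappa\ge0$ is a classical multiplier sequence (\cite{PS}). Theorem \ref{class} shows that it is the only term which can be added to Petrov's generator without losing sample-closure, and that it may be attractive as well as repulsive.
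\end{remark}

\section{A Three-Parameter Sampling Formula and its Coalescent}

We now set $c=1$, which fixes the time scale.

\begin{theorem}\label{family}
Let $c=1$, $0\le\alpha<\min(1,1+\kappa)$ and $\theta>-\alpha$.

\smallskip\noindent{\rm(i)} The diffusion has a unique stationary law $\mu=\mu_{\alpha,\theta,\kappa}$, to which it converges from every starting point, and $\mu(\nabla^\circ)=1$. The EPPF $p$ of $\mu$ is determined by $p(1)=1$ and the recursion obtained by replacing $P$ with $p$ on the right side of \eqref{LP} and equating the result to zero. In particular,
\begin{equation}\label{single}
p(1^k)=\prod_{j=1}^{k-1}\frac{\theta+\alpha j}{\theta+(1+\kappa)j}.
\end{equation}

\noindent{\rm(ii)} The diffusion has a coalescent dual if and only if $\kappa\ge0$. In that case we may take $h=p$. Each term $C P_\bfm$ of \eqref{LP} after the first then gives a jump $\bfn\to\bfm$ at rate $Cp(\bfm)/p(\bfn)$, the total rate is $\omega(\bfn)$, and $(1)$ is absorbing.

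\smallskip\noindent{\rm(iii)} If $\kappa\ne0$, then $\mu$ is not a two-parameter Poisson-Dirichlet law, and the diffusion is not reversible.

\smallskip\noindent{\rm(iv)} If $\kappa>0$, then
\begin{equation}\label{rep}
\EE_\mu\,\frac{x_1x_2}{x_1-x_2}\le\frac{2\alpha+|\theta|}{2\kappa}.
\end{equation}
Consequently $\mu$ is not the law of the normalised points of any Poisson process with a diffuse, possibly random, intensity.
\end{theorem}

\begin{remark}
(i) The dual has the two moves considered by \cite{GMS}: a coalescence within a type, and the removal of a singleton. For $\kappa>0$ it has a third move, which keeps the sample size fixed. Two types, one of which may be empty, exchange genes so that their counts become more nearly equal.

(ii) On the face $c=\alpha=0$ of \eqref{cone} the motion is deterministic. Let $\theta,\kappa>0$ and $b=\theta/\kappa$. By \eqref{LS}, at the fixed point $\sum_k\sigma_k(-z)^k={}_0F_1(;b;-bz)$. Hence that point is $x_i=4b/j_{b-1,i}^2$, where $j_{b-1,i}$ are the positive zeros of the Bessel function $J_{b-1}$. So the face $\alpha=0$ joins the Ewens formula ($\kappa=0$) to sampling from reciprocal squared Bessel zeros ($c=0$).
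\end{remark}

\section{Coalescent Duals for $\PKr(\rho)$}

Since $\PKr(\rho)$ comes from a Poisson process with random intensity, Theorem \ref{family}(iv) already separates it from the laws with $\kappa>0$. The next theorem covers the whole cone \eqref{cone}. It needs no smoothness or regular variation of $\rho$.

\begin{theorem}\label{nogo}
Suppose that $\PKr(\rho)$ is stationary for a sample-closed diffusion with $L\ne0$. Then $\kappa=0$, $0<\alpha<c$, $\theta>-\alpha$, and $\PKr(\rho)=\PD(\alpha/c,\theta/c)$. The diffusion is Petrov's, run at speed $c$.
\end{theorem}

\begin{corollary}\label{cor}
{\rm(i)} Let $p$ be the EPPF of a $\PKr(\rho)$ law which is not two-parameter Poisson-Dirichlet. There are no positive rates $\varphi(\bfn)$ for which the death process with jumps $\bfn\to\bfn-\bfe_i$ at rate $\varphi(\bfn)n_i/n$, $n\ge2$, is dual to a diffusion in the sense of \eqref{dual} with $h=p$.

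\smallskip\noindent{\rm(ii)} For $0<\beta<1$ and $r>0$, the law $\PD_\beta^{(r)}$ is not stationary for any sample-closed diffusion with $L\ne0$.
\end{corollary}

\begin{remark}
Path continuity cannot be dropped from Theorem \ref{nogo}. For any law $\mu$, the process which is replaced at rate $1$ by an independent draw from $\mu$ preserves every $\cA_n$ and has $\mu$ as its stationary law. The theorem also leaves room for duals which branch, as the ancestral selection graph does.
\end{remark}

\section{Appendix: Proofs}

Let $W$ and $D$ be the operators $L$ with $(c,\alpha,\theta,\kappa)$ equal to $(1,0,0,0)$ and $(0,0,0,1)$, respectively. On $\Delta_N$, regarding $f\in\cA$ as a symmetric polynomial in $N$ variables, we have
\begin{equation}\label{WD}
Wf=\frac12\sum_{i<j}x_ix_j(\partial_i-\partial_j)^2f,\qquad Df=\sum_{i<j}x_ix_j\,\frac{(\partial_i-\partial_j)f}{x_i-x_j}.
\end{equation}
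Indeed, the two sides of each identity agree on the $q_m$ and obey the same product rule.

\begin{proof}[Proof of Proposition \ref{action}]
For Petrov's parameters, \eqref{LP} is Proposition 3.1 of \cite{P09}; see also Lemma 3.1 of \cite{GRSZ}. By linearity it holds whenever $\kappa=0$, so it remains to compute $DP_\bfn$. We use a calculation familiar from the theory of Jack polynomials (\cite{St}): for $a\ge b\ge0$,
\[
\frac{xy}{x-y}(\partial_x-\partial_y)(x^ay^b+x^by^a)=(a-b)\sum_{b<u<a}x^uy^{a+b-u}-b(x^ay^b+x^by^a).
\]
Apply this to each pair of coordinates in \eqref{WD}, grouping the terms of $P_\bfn$ by the blocks assigned to that pair. Two blocks $i<j\le k$ contribute
\[
\tfrac12|n_i-n_j|\sum_uP_{\bfn^{ij,u}}-\min(n_i,n_j)P_\bfn .
\]
A single block $i$ contributes the same expression with $j=k+1$. This gives \eqref{LP}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}: existence]
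Define $e^{tL}$ on each finite-dimensional space $\cA_n$. We first show that it preserves non-negativity. By the Lie product formula, the set of parameters for which this holds is a closed convex cone. A point $(c,\alpha,\theta,\kappa)$ satisfying \eqref{cone} equals
\[
(\theta+\alpha)(0,0,1,0)+\alpha(1,1,-1,0)+(\gamma-\alpha)(0,0,0,1)+(c-\alpha)(1,0,0,-1),
\]
and all four weights are non-negative. The first two vectors are limits of positive multiples of Petrov's parameters. So we need only treat $D$ and $W-D$.

Let $f\in\cA$ attain its minimum over $\Delta_N$ at $x$. By symmetry this is also a minimum over the unordered simplex. If $x_ix_j>0$, it follows that $(\partial_i-\partial_j)f=0$ and $(\partial_i-\partial_j)^2f\ge0$ at $x$. The polynomial $(\partial_i-\partial_j)f/(x_i-x_j)$ then vanishes at $x$ if $x_i\ne x_j$, and equals $\frac12(\partial_i-\partial_j)^2f$ if $x_i=x_j$. Hence \eqref{WD} gives
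\[
0\le Df(x)\le Wf(x).
\]
Now let $L$ be $D$ or $W-D$, let $f\ge0$, and let $\epsilon>0$. If $e^{tL}f+\epsilon(1+t)$ had a first zero in time on $\Delta_N$, its time derivative there would be at least $\epsilon$, which is impossible. So $e^{tL}f\ge0$ on every $\Delta_N$, and therefore on $\KK$.

Thus, for all parameters in \eqref{cone}, $e^{tL}$ is positive and preserves constants. It extends uniquely to a Feller semigroup on $C(\KK)$. For $f\in\cA$, \eqref{prod} shows that $L(f-f(x))^4$ vanishes at $x$. Expanding the fourth power, we get $\EE_x(f(X_t)-f(x))^4=O(t^2)$ uniformly in $x$. By Kolmogorov's criterion each $q_m(X_t)$ is continuous, and hence so is $X_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}: necessity]
Take a sample-closed diffusion. On $\cA_n$, $(T_t)$ is a continuous finite-dimensional semigroup. So $T_t=e^{tL}$ for an operator $L$ on $\cA$, as yet unknown, which preserves each $\cA_n$. The processes $f(X_t)-\int_0^tLf(X_s)\,\rmd s$ are continuous martingales. By It\^o's formula,
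\[
B(f,g):=L(fg)-fLg-gLf
\]
is symmetric, non-negative definite, and a derivation in each argument. We will repeatedly use the following fact:
\begin{equation}\label{min}
f\ge0\text{ on }\KK,\ f(x)=0\quad\Longrightarrow\quad Lf(x)\ge0\ \text{ and }\ B(f,g)(x)=0\text{ for all }g\in\cA.
\end{equation}
The first conclusion is clear. Applied to $f(1-Mf)^2$, it gives $Lf(x)\ge2MB(f,f)(x)$ for all $M>0$. So $B(f,f)(x)=0$, and the Cauchy-Schwarz inequality gives the second conclusion.

Through the bijections $\Lambda_n\to\cA_n$ we also regard $L$ and $B$ as acting on $\Lambda$. There they preserve degree, $L$ commutes with multiplication by $\sigma_1$, and $B(\sigma_1,\cdot)=0$.

\medskip\noindent\emph{Step 1: the noise is Wright-Fisher.}
We use the principle that the noise must be tangent to the boundary, as in \cite{BOZ}. Fix $N\ge3$. The kernel of the restriction of $\Lambda$ to $N$ variables is spanned by the $P_\bfn$ with more than $N$ parts. These are non-negative on $\KK$ and vanish on $\Delta_N$. By \eqref{min} and homogeneity, $B$ therefore descends to the symmetric polynomials in $x_1,\dots,x_N$. Using $\sigma_1,\dots,\sigma_N$ as local coordinates, it extends uniquely to rational functions of $x_1,\dots,x_N$, and the extension commutes with permutations.

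Let $g$ be symmetric and homogeneous. Put $w_i=B(x_i,g)$ and $Q(z)=\prod_j(z-x_j)$. Applying $B(\cdot,g)$ to the identity $Q(x_i)=0$ gives
\[
w_i=-B(Q(z),g)\big|_{z=x_i}\big/Q'(x_i).
\]
So $w_i$ has at most simple poles, lying on the hyperplanes $x_i=x_j$.

The determinant $H=\det(q_{i+j-1})_{i,j=1}^N$ is a Gram determinant for $\nu_x$, so $H\ge0$ on $\KK$. In $N$ variables, $H=x_1\cdots x_N\prod_{i<j}(x_i-x_j)^2$. By \eqref{min}, the polynomial
\[
B(H,g)=H\Big(\sum_i\frac{w_i}{x_i}+2\sum_{i<j}\frac{w_i-w_j}{x_i-x_j}\Big)
\]
vanishes at the zeros of $H$ in the closed positive orthant. At a generic point of $\{x_1=x_2\}$ it equals $4RH/(x_1-x_2)^2$, where $R$ is the value there of $(x_1-x_2)w_1$. Hence $R=0$. At a generic point of $\{x_1=0\}$ it equals $w_1H/x_1$, so $w_1=0$ there. Thus each $w_i$ is a polynomial divisible by $x_i$.

Now let $i\ne j$ and $B_{ij}=B(x_i,x_j)$. As before,
\[
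B_{ij}=-B(x_i,Q(z))\big|_{z=x_j}\big/Q'(x_j),
\]
and we have just shown that the numerator is a polynomial divisible by $x_i$. The same holds with $i$ and $j$ interchanged. The greatest common divisor of $Q'(x_i)$ and $Q'(x_j)$ is $x_i-x_j$, so $(x_i-x_j)B_{ij}$ is a polynomial. It is antisymmetric in $x_i$ and $x_j$, so $B_{ij}$ is itself a polynomial. Being homogeneous of degree $2$ and divisible by $x_ix_j$, it equals $-c_Nx_ix_j$ for a constant $c_N$.

The diagonal terms are fixed by $\sum_jB_{ij}=B(x_i,\sigma_1)=0$. Hence $B=c_N\langle\cdot,\cdot\rangle$ on $\Delta_N$. Evaluating $B(q_2,q_2)$ on $\Delta_3$ shows that $c_N=c\ge0$ does not depend on $N$. This proves \eqref{prod}, and shows that $Z:=L-cW$ is a derivation.

\medskip\noindent\emph{Step 2: the drift of $\sigma_k$.}
Let $k\ge3$, and let $x\in\Delta_{k-2}$ have $k-2$ positive coordinates. By Newton's inequality and density, $f=\sigma_{k-1}^2-\sigma_{k-2}\sigma_k\ge0$ on $\KK$. The three non-negative functions $f$, $\sigma_{k-1}$ and $\sigma_k$ all vanish at $x$. So \eqref{min} gives
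\[
L\sigma_k(x)\ge0,\qquad 0\le Lf(x)=-\sigma_{k-2}(x)L\sigma_k(x).
\]
Therefore $L\sigma_k$ vanishes on $\Delta_{k-2}$. As an element of $\Lambda_k$, it is then a combination of $P_{(1^k)}$ and $P_{(2,1^{k-2})}$, or equivalently of $\sigma_k$ and $\sigma_1\sigma_{k-1}$. This conclusion is trivially true for $k=2$ as well. Since $W\sigma_k=-\binom k2\sigma_k$, there are constants $a_k,b_k$ with
\begin{equation}\label{Z}
Z\sigma_k=-a_k\sigma_k+b_k\sigma_1\sigma_{k-1},\qquad k\ge2 .
\end{equation}
Applying \eqref{min} to $\sigma_k$ on $\Delta_{k-1}$ gives $b_k\ge0$ for $k\ge2$.

Write $\mathsf d$ for the forward difference operator on sequences. Define $b_1$ by $\mathsf d^3b_1=0$, and put $a_1=b_1$ and $a_0=0$. Then \eqref{Z} also holds for $k=1$.

\medskip\noindent\emph{Step 3: triple ties.}
Let $x\in\Delta_N$ satisfy $x_1=x_2=x_3=y>x_4>\dots>x_N>0$. Put $F(z)=\sum_k\sigma_k(-z)^k$. At $x$, $F(z)=\prod_i(1-x_iz)$, and $ZF(z)$ is a polynomial in $z$ by \eqref{Z}. We claim that
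\begin{equation}\label{triple}
ZF(1/y)=0 .
\end{equation}
Suppose not. Since $Z$ is a derivation, $\sum_m(Zq_m)z^m/m=-ZF(z)/F(z)$, and this rational function has a pole of order three at $1/y$. Also $Wq_m=\binom m2(q_{m-1}-q_m)$. Partial fractions therefore give, for all large $m$,
\[
Lq_{m+1}(x)=\sum_v\pi_v(m)v^m .
\]
Here $v$ runs over $y,x_4,\dots,x_N$, the $\pi_v$ are polynomials, and $\pi_y$ has degree exactly $3$.

Let $U(t)=\prod_v(t-v)$, and let $u_m$ be the value at $x$ of $L$ applied to the function $\int U(t)^2t^m\,\nu_{\cdot}(\rmd t)$. Since $y$ is a double root of $U^2$ and is the largest $v$, we have $u_m\sim Cmy^m$ with $C\ne0$. On the other hand, for all real $a$ and $b$, the function $\int U(t)^2(at^m+b)^2\nu_{\cdot}(\rmd t)$ is non-negative and vanishes at $x$. So \eqref{min} gives $u_m^2\le u_0u_{2m}$, which fails for large $m$. This proves \eqref{triple}.

By homogeneity we may rescale so that $y=1$. Then $F(z)=(1-z)^3\sum_{j=0}^{N-3}h_jz^j$, with $h_0=1$ and $\sigma_1=3-h_1$, and $(h_1,\dots,h_{N-3})$ ranges over a non-empty open set. Substituting \eqref{Z} into \eqref{triple} gives the polynomial identity
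\[
\sum_{j=0}^{N-3}h_j\big\{\mathsf d^3a_j+(3-h_1)\,\mathsf d^3b_{j+1}\big\}=0 .
\]
Its quadratic terms give $\mathsf d^3b_{j+1}=0$ for $j\ge1$, and this holds for $j=0$ by definition. The remaining terms then give $\mathsf d^3a_j=0$ for $j\ge0$. As $N$ is arbitrary, both sequences are polynomials in $k$ of degree at most two. Using $a_0=0$ and $a_1=b_1$, we can write
\[
a_k=\tfrac12k\big(\theta+\kappa(k-1)\big),\qquad b_k=\tfrac12\big(\theta+\alpha(k-1)+\eta(k-1)(k-2)\big)
\]
for some real $\theta,\kappa,\alpha,\eta$.

\medskip\noindent\emph{Step 4: the inequalities.}
The function $S_k$ attains its maximum value $1$ at $x=0$. So $LS_k(0)\le0$, that is,
\[
\alpha+\eta(k-2)\le c+\kappa,\qquad k\ge2 .
\]
Together with $b_k\ge0$ for $k\ge2$, this forces $\eta=0$, $0\le\alpha\le c+\kappa$ and $\theta+\alpha\ge0$. Now $L$ satisfies \eqref{LS} and \eqref{prod}. Since the $S_k$ generate $\cA$, $L$ is the operator \eqref{Lq}, and these two identities determine its parameters.

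Finally take $x=(y,0,0,\dots)$ with $0<y<1$, and let $\chi(t)=t^2(t-y)^4$. By \eqref{Lq}, $Lq_m(x)$ is obtained by applying
\[
\tfrac c2y(1-y)\partial_t^2+\big\{\kappa(1-y)-\tfrac12(\alpha+\theta y)\big\}\partial_t
\]
to $t^m$ at $t=y$, and adding $(1-y)\{c-\alpha+\kappa(1-y)\}$ when $m=2$. The function $f=\sum_i\chi(x_i)$ is non-negative and vanishes at $x$, and $\chi'(y)=\chi''(y)=0$. Hence
\[
0\le Lf(x)=y^4(1-y)\{c-\alpha+\kappa(1-y)\}.
\]
Dividing by $1-y$ and letting $y\uparrow1$ gives $\alpha\le c$.
\end{proof}

From now on $L$ has parameters in \eqref{cone}. Suppose that $\mu$ is stationary, $f\in\cA$, and $\phi$ is $C^2$ near the range of $f$. It\^o's formula gives
\begin{equation}\label{ito}
\EE_\mu\big[\phi'(f)Lf+\tfrac c2\phi''(f)\langle f,f\rangle\big]=0 .
\end{equation}
Put $d_n(x)=\int(1-t)^n\nu_x(\rmd t)$ and $K_n=d_0+\dots+d_{n-1}\in\cA_n$. Thus $K_n(x)$ is the expected number of types in a sample of size $n$ from $x$.

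\begin{lemma}\label{types}
Let $\mu$ be stationary.

\noindent{\rm(i)} If $\alpha<\min(c,\gamma)$ and $\theta>-\alpha$, then $\mu(\nabla^\circ)=1$.

\noindent{\rm(ii)} If $\mu(\nabla^\circ)=1$, then $c\,\EE_\mu[nd_{n-1}/K_n]\to\alpha$ as $n\to\infty$.
\end{lemma}

\begin{proof}
On $\Delta_N$ we have $K_n=\sum_i(1-(1-x_i)^n)$. A calculation with \eqref{Lq} and \eqref{WD}, extended to $\KK$ by continuity, gives
\begin{equation}\label{LK}
\frac2nLK_n=-c(n-1)d_{n-1}+\alpha K_{n-1}+\theta(1-d_{n-1})-\kappa R_n,
\end{equation}
where
\[
R_n=\sum_{a+b=n-2}\Big(d_ad_b-\int t(1-t)^{n-2}\nu_x(\rmd t)\Big).
\]
On $\Delta_N$ each bracket equals $\sum_{i\ne j}x_i(1-x_i)^ax_j(1-x_j)^b$, and so is non-negative. The sequence $d_n$ decreases to $\delta(x):=1-\sum_ix_i$. We therefore have $K_n\ge1$, $nd_{n-1}\le K_n$, and
\[
0\le R_n\le2d_{\lfloor n/2\rfloor-1}K_n,\qquad 0\le\langle K_n,K_n\rangle\le n^2d_{n-1}\le nK_n .
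\]
These bounds justify bounded convergence in each of the limits below.

(i) Divide \eqref{LK} by $n$, take expectations, and let $n\to\infty$. We get $\EE_\mu[\delta(c-\alpha+\kappa\delta)]=0$. Since $c-\alpha+\kappa\delta>0$ for $0\le\delta\le1$, it follows that $\delta=0$ almost surely.

Next use \eqref{ito} with $f=K_n$ and $\phi(u)=-1/u$, and multiply by $2/n$. On $\nabla^\circ$, $K_n\to\infty$ and the integrand tends to $0$. If $\delta(x)=0$ and $x$ has exactly $K<\infty$ positive coordinates, then $d_n$ decays exponentially and the integrand tends to $(\alpha K+\theta)/K^2>0$. So such points form a null set.

(ii) Use \eqref{ito} with $f=K_n$ and $\phi=\log$, and multiply by $2/n$. On $\nabla^\circ$ the integrand is $\alpha-c\,nd_{n-1}/K_n+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{family}]
(i) The products $\sigma_{\lambda_1}\cdots\sigma_{\lambda_l}$ with all $\lambda_i\ge2$ and $\sum_i\lambda_i\le n$, including the empty product, form a basis of $\cA_n$. For $f\in\cA_a$ and $g\in\cA_b$ we have $\langle f,g\rangle+abfg\in\cA_{a+b-1}$. By \eqref{LS} and \eqref{prod}, $L$ is therefore triangular in this basis, with diagonal entries
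\[
-\frac12\sum_i\lambda_i\big(\theta+\gamma(\lambda_i-1)\big)-\sum_{i<j}\lambda_i\lambda_j .
\]
Apart from the entry $0$ for the empty product, these are at most $-(\theta+\gamma)<0$. So $T_tf$ converges uniformly to a constant for each $f\in\cA$. This gives the unique stationary law and the convergence, and Lemma \ref{types}(i) gives $\mu(\nabla^\circ)=1$.

The recursion is the identity $\EE_\mu LP_\bfn=0$. Since $0\le\sum_{i<j}\min(n_i,n_j)\le\binom n2$, we have $\omega(\bfn)>0$ for $n\ge2$. Also, passing from $\bfn$ to $\bfn^{ij,u}$ strictly decreases $\sum_in_i^2$. So the recursion determines $p$, by induction on $n$ and then on $\sum_in_i^2$. Formula \eqref{single} follows from \eqref{LS}.

(ii) Let $\kappa\ge0$. All terms of \eqref{LP} after the first have non-negative coefficients, and some $P_{\bfn-\bfe_i}$ has a positive one. So $p>0$ by induction on $n$. By the recursion, the stated rates add up to $\omega(\bfn)$. Dividing \eqref{LP} by $p(\bfn)$ now shows that the two sides of \eqref{dual} solve the same finite linear system of differential equations, with the same initial values.

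Conversely, suppose that a dual exists. By \eqref{dual} and \eqref{sum}, $T_tq_4$ is a non-negative combination of the basis functions $P_\bfm$, $|\bfm|=4$. The coefficient of $P_{(2,2)}$ vanishes at $t=0$, and by \eqref{Lq} its derivative there is $2\kappa$. Hence $\kappa\ge0$.

(iii) Suppose that $\mu=\PD(\alpha',\theta')$, and let $L'$ be the corresponding Petrov generator. Comparing \eqref{single} for the two laws gives $\alpha'=\alpha/\gamma$ and $\theta'=\theta/\gamma$. So $\gamma L'-L=\kappa(W-D)$, and
\[
0=\kappa\,\EE_\mu(W-D)q_4=2\kappa\,\EE_\mu(q_3-q_2^2).
\]
Now $q_3-q_2^2$ is the variance of $\nu_x$, which is positive on $\nabla^\circ$. Hence $\kappa=0$.

Suppose next that the diffusion is reversible, and put $u_k=\EE_\mu[S_kq_2]/p(1^k)$. We have
\[
Lq_2=\gamma-\alpha-(\gamma+\theta)q_2,\qquad\langle S_k,q_2\rangle=2(S_k-S_{k+1})-2kS_kq_2 .
\]
The identity $\EE_\mu[S_kLq_2]=-\frac12\EE_\mu\langle S_k,q_2\rangle$ and \eqref{single} then give
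\[
u_k=\frac{(\gamma-\alpha)(\theta+\gamma k+k)}{(\theta+\gamma k)(\theta+\gamma+k)} .
\]
The identity $\EE_\mu[q_2LS_3]=\EE_\mu[S_3Lq_2]$ reads $\frac32(\theta+2\gamma)(u_2-u_3)=\gamma-\alpha-(\gamma+\theta)u_3$. Substituting for $u_2$ and $u_3$, it becomes
\[
(\theta+4\gamma+2)(\theta+3\gamma)(\theta+\gamma+3)=(\theta+4\gamma)(\theta+3\gamma+3)(\theta+\gamma+2).
\]
The difference of the two sides is $6\gamma\kappa$. Since $\gamma>0$, we get $\kappa=0$.

(iv) Use \eqref{ito} with $f=q_m$ and $\phi(u)=(m^{-m}+u)^{1/m}$, and put $\tilde q=m^{-m}+q_m$. The Wright-Fisher terms of the integrand add up to
\[
\tfrac12(m-1)\,\tilde q^{\,1/m-2}\big\{(q_{m-1}-q_m)\tilde q-q_{2m-1}+q_m^2\big\}.
\]
This is non-negative, because $q_{m-1}q_m\ge q_{2m-1}$.

Jensen's inequality for $\nu_x$ gives $q_{m-1}\le q_m^{(m-2)/(m-1)}$. Hence $q_{m-1}\tilde q^{\,1/m-1}\le m^{1/(m-1)}\le2$, and also $q_m\tilde q^{\,1/m-1}\le1$. So the terms in $\alpha$ and $\theta$ add up to at least $-\alpha-|\theta|/2$.

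The term in $\kappa$ is at least
\[
\kappa\,\tilde q^{\,1/m-1}x_1x_2\sum_{a+b=m-2}x_1^ax_2^b ,
\]
which on $\nabla^\circ$ tends to $\kappa x_1x_2/(x_1-x_2)\in(0,\infty]$ as $m\to\infty$. Fatou's lemma gives \eqref{rep}.

Now take a Poisson process with non-zero diffuse intensity, whose points have a finite sum. Choose an interval $[a,b]\subset(0,\infty)$ of positive intensity. With positive probability there are exactly two points $J_1>J_2$ in $[a,b]$ and none above $b$. Given this event, they are an ordered i.i.d.\ pair, independent of the sum $T'$ of the other points.

Divide $[a,b]$ into $N$ equal cells. The Cauchy-Schwarz inequality shows that, given the event, $\PP(J_1-J_2\le(b-a)/N)\ge1/N$ for every $N$. So $1/(J_1-J_2)$ has infinite mean. For the normalised points,
\[
\frac{x_1x_2}{x_1-x_2}\ge\frac{a^2}{(J_1-J_2)(2b+T')},
\]
so the expectation in \eqref{rep} is infinite. It remains infinite after mixing over the intensity.
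\end{proof}

\begin{proof}[Proof of Theorem \ref{nogo}]
By Theorem \ref{class}, $L$ has parameters in \eqref{cone}. The idea is to compute the limit at infinity of
\[
\varepsilon(v)=v\psi'(v)/\psi(v)
\]
in two ways: from samples consisting only of singletons, and from the small frequencies.

The function $\varepsilon$ is real-analytic on $(0,\infty)$. Since $0<v\psi'\le\psi-1$, it takes values in $(0,1)$ and $\varepsilon(0+)=0$. Let $V$ have the probability density $r\psi'\psi^{-r-1}$, which is positive and analytic on $(0,\infty)$. Put $Y=\varepsilon(V)$, $y_j=\EE Y^j$ and $s_j=p(1^j)$. By \eqref{eppf},
\[
s_{j+1}=\frac{(r+1)^{[j]}}{j!}\,y_j .
\]
Stationarity and \eqref{LS} give $(\theta+\gamma j)s_{j+1}=(\theta+\alpha j)s_j$ for $j\ge1$. Equivalently,
\begin{equation}\label{mom}
(j+r)(\theta+\gamma j)\,y_j=j(\theta+\alpha j)\,y_{j-1},\qquad j\ge1 .
\end{equation}

\noindent\emph{Step 1: the degenerate cases.}
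Since the law is carried by $\nabla^\circ$, we have $0<s_{j+1}<s_j$. Also
\[
(\theta+\gamma j)(s_j-s_{j+1})=(\gamma-\alpha)js_j .
\]
If $\gamma=\alpha$, this forces $\theta+\gamma j=0$ for all $j$, so $\theta=\gamma=\alpha=0$. Then $c>0$, because $L\ne0$, and $Lq_2=0$. This leads to the contradiction $0=\EE L(q_2^2)=4c\,\EE(q_3-q_2^2)>0$.

Hence $\gamma>\alpha$. It follows that $\theta+\gamma j>0$, and then that $\theta+\alpha j>0$, for all $j\ge1$. By \eqref{mom}, $y_j/y_{j-1}\to\alpha/\gamma$. Therefore
\[
\bar y:=\sup_v\varepsilon(v)=\|Y\|_\infty=\alpha/\gamma .
\]
In particular $\alpha>0$, and so $c>0$.

\medskip\noindent\emph{Step 2: $\varepsilon(\infty)$ exists and equals $0$ or $\bar y$.}
With $\vartheta=y\,\rmd/\rmd y$, define
\[
\mathcal M=(\vartheta+r)(\theta+\gamma\vartheta)-\frac{\rmd}{\rmd y}(\theta+\alpha\vartheta).
\]
This is a second order differential operator with polynomial coefficients, and its leading coefficient is $y(\gamma y-\alpha)$. By \eqref{mom}, $\EE\,\mathcal Mf(Y)=0$ for all polynomials $f$ with $f(0)=0$. Approximation in $C^2[0,1]$ extends this to smooth $f$ with compact support in $(0,\bar y)$.

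So on $(0,\bar y)$ the law of $Y$ solves the adjoint differential equation in the sense of distributions. The leading coefficient has no zero in that interval. Hence $Y$ has a real-analytic density $g$ on $(0,\bar y)$.

Suppose that $\varepsilon'(v_0)=0$ at a point where $\varepsilon(v_0)<\bar y$. Then $\PP(|Y-\varepsilon(v_0)|\le\epsilon)\ge C\sqrt\epsilon$ for some $C>0$ and all small $\epsilon$, which is impossible because $g$ is locally bounded. So $\varepsilon'\ne0$ wherever $\varepsilon<\bar y$.

If $\varepsilon$ never attains $\bar y$, it therefore increases to $\bar y$. Otherwise it increases until it first attains $\bar y$, at $v^*$ say. Being analytic and non-constant, it decreases just to the right of $v^*$, and hence on all of $(v^*,\infty)$, to a limit $\ell<\bar y$. In this case write $g=g_-+g_+$, according as $V<v^*$ or $V>v^*$. The density $g_-$ is analytic on $(0,\bar y)$ by the inverse function theorem, and hence so is $g_+$. But $g_+$ vanishes on $(0,\ell)$ and is positive on $(\ell,\bar y)$. So $\ell=0$.

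\medskip\noindent\emph{Step 3: $\varepsilon(\infty)=\alpha/c$.}
Put $\ell=\varepsilon(\infty)$, so that $\psi$ is regularly varying at infinity with index $\ell$. We use a standard occupancy argument (cf.\ \cite{GHP}).

Let $\Phi(v)=\sum_i(1-e^{-vJ_i})$. Given $\Gamma_r$, it has mean $\Gamma_r(\psi(v)-1)$, and its variance is at most its mean. Apply Chebyshev's inequality and the Borel-Cantelli lemma along the points $v_j$ with $\psi(v_j)=j^2$. By monotonicity we get $\Phi(v)\sim\Gamma_r\psi(v)$ almost surely.

For $t\in[0,1]$ we have $0\le e^{-nt}-(1-t)^n\le nt^2e^{-nt}\le t$. Hence $|K_n-\Phi(n/T)|\le1$ at the point $x=(J_i/T)$. So $K_n$ is almost surely regularly varying with index $\ell$. Its increments $d_n$ decrease, and the monotone density theorem \citep[Theorem 1.7.2]{BGT} gives $nd_{n-1}/K_n\to\ell$. This ratio lies in $[0,1]$, so Lemma \ref{types}(ii) yields $c\ell=\alpha$.

\medskip
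Since $\alpha>0$, Steps 2 and 3 together give $\alpha/c=\bar y=\alpha/\gamma$. Hence $\kappa=0$. By Step 1, $0<\alpha<c$ and $\theta>-\alpha$. So $L/c$ is Petrov's generator, whose only stationary law is $\PD(\alpha/c,\theta/c)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) As noted in Subsection \ref{setup}, such a diffusion would be sample-closed, with $\PKr(\rho)$ stationary. Differentiating \eqref{dual} for $\bfn=(2)$ gives $Lq_2=\varphi(2)(p(2)-q_2)$, so $L\ne0$. This contradicts Theorem \ref{nogo}.

(ii) For $\PD_\beta^{(r)}$, an integration by parts gives $v\psi'(v)=\beta(\psi(v)-e^{-v})$. So
\[
\beta(1-e^{-v})\le\varepsilon(v)<\beta ,
\]
and $\bar y=\beta$. If this law were stationary, then \eqref{mom} and Step 1 above would give $y_j/\beta^j\sim Cj^b$ for some $C>0$ and real $b$. Since $Y<\beta$, we have $y_j/\beta^j\to0$, and hence $b<0$. On the other hand,
\[
y_j/\beta^j\ge(1-1/j)^j\,\PP(V\ge\log j)=(1-1/j)^j\,\psi(\log j)^{-r}.
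\]
As $\psi(v)=O(v)$ at infinity, the right side decays more slowly than any negative power of $j$. This is a contradiction.
\end{proof}

\end{document}
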